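# Simulating Shields with Pure-Past Action Masks

Claude

*Autonomous unpublished manuscript*

## Abstract

Varricchione et al. (2024) showed that a shield for a Safety LTL property can be replaced by a pure-past action mask, provided that the mask is told the state of the shield's environment abstraction. We remove this proviso and allow arbitrary regular safety properties. Our masks see only actions and observations, never permit an action that the shield forbids, and differ from the shield on at most an $\varepsilon$ fraction of the steps of every history. We prove that such masks exist and can track the shield's state, for every $\varepsilon>0$, exactly when the shield does no modular counting while it leaves the agent a single action. If an $n$-state shield offers a choice at least once every $d$ steps, the mask has polynomial size and needs only the "yesterday" operator. Up to an additive iterated-logarithm term, it looks back $O((d+1/\varepsilon)\log n)$ steps, and we prove a matching lower bound for $d\le\sqrt n$.

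## 1 Introduction

A reinforcement learning agent that trains in a physical system must be kept from unsafe actions throughout training. *Shields* (Alshiekh et al. 2018) do this with a finite automaton, synthesised from a safety property and an abstraction of the environment. *Pure-past action masks* (Varricchione et al. 2024) instead give each action a precondition in Pure-Past Linear Temporal Logic (PPLTL).

Varricchione et al. prove that every shield for a Safety LTL property can be turned into a mask (their Theorem 2). The result has three limitations. The mask needs an extra fluent for each state of the abstraction, so some other component must still run that automaton. The safety automaton must be counter-free. Finally, no bound is given on the size of the mask. The first two limitations may appear unavoidable, since PPLTL cannot count even modulo two.

In this paper, we show how to overcome them. A mask influences the history that it will later read. By occasionally withholding a safe action, it can record the shield's state in the agent's behaviour. The difficulty is that the actions available for writing, and the times at which writing is possible, depend on the very state that the reader is trying to recover. We prove three results.

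- **Theorem 1** characterises the shields that can be simulated and tracked in this way, with an arbitrarily small rate of extra restrictions. It contains Theorem 2 of Varricchione et al. as a special case.
- **Theorem 2** gives masks of polynomial size, without the "since" operator, for every shield that cannot dictate the agent's actions forever.
- **Theorem 3** shows that the length of history read by these masks is essentially optimal.

The resulting agents are safe at all times, and their loss in discounted reward is exponentially small in $1/\varepsilon$.

## 2 Background

Fix finite nonempty sets $Act$ of actions and $L$ of observations, with $|Act|\ge2$, and let $\Sigma=Act\times L$. A *history* is a word in $\Sigma^*$. Each letter records an action and the observation that follows it. The initial observation is fixed, and steps are numbered from $0$.

### 2.1 Shields

**Definition 1 (Shield)** *A shield $\mathcal S$ consists of a finite set $Z$ of states, an initial state $z_0$, a nonempty set $\lambda(z)\subseteq Act$ for each state $z$, and transitions $z\cdot(a,\ell)\in Z$, defined exactly when $a\in\lambda(z)$. All states are reachable. We write $n=|Z|$.*

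A preemptive shield of Alshiekh et al. takes this form once the current observation is included in its state. Observations that the abstraction rules out lead to a sink that permits every action. The definition covers shields for any regular safety property.

A state $z$ is *forced* if $|\lambda(z)|=1$, and is a *choice state* otherwise. The shield has *choice gap at most $d$* if every path with $d$ states contains a choice state. If no cycle consists only of forced states, this holds for some $d\le n$.

A *counter* in a deterministic automaton is a state $z$ and a word $w$ such that $z\cdot w^p=z$ for some $p\geq2$, but $z\cdot w\ne z$. A counter of a shield is *forced* if all states on this cycle are forced.

**Example 1** *A carousel makes a half-turn at every step. Until a bell rings, the only safe action is* wait. *After the bell, the agent must take* left *or* right, *according to the parity of the elapsed time. From then on everything is safe. The two waiting states form a forced counter.*

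*If* beep *is also safe before the bell, the counter remains but is no longer forced. The choice gap is then $2$.*

### 2.2 Pure-Past Action Masks

PPLTL formulas are built from fluents using Boolean connectives, $\ominus$ ("yesterday") and "since". We use only the fluents $Act\cup L$. A history is read as a trace with an unlabelled initial position, at which every $\ominus\varphi$ is false, followed by one position per letter. Formulas are evaluated at the last position.

The *size* of a family of formulas is its number of distinct subformulas. This is the number of truth values that a monitor maintains.

We use two classical facts (McNaughton and Papert 1971; Zuck 1986; see also De Giacomo et al. 2020).

- **(F1)** If a complete deterministic finite automaton has no counter, the set of words leading to any given state is effectively definable in PPLTL.
- **(F2)** For every PPLTL formula and all words $u,w$, the truth value of the formula on $uw^i$ is constant for large $i$.

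A *mask* is a family of formulas $(\varphi_a)_{a\in Act}$ such that $m(w)=\{a:w\models\varphi_a\}$ is never empty. It *permits* a history if each action belongs to $m(u)$, where $u$ is the preceding prefix. It has *look-back* $k\ge1$ if, for $|w|\ge k$, the set $m(w)$ depends only on the last $k$ letters of $w$.

## 3 Faithful Masks

In this section, we define what it means for a mask to simulate a shield, and determine when this is possible.

**Definition 2 (Faithful mask)** *A mask $m$* refines *$\mathcal S$ if, for every history $w$ that it permits, $z_0\cdot w$ is defined and $m(w)\subseteq\lambda(z_0\cdot w)$. A step at which the inclusion is strict is* restricted. *A refining mask*

- *is* $\varepsilon$-faithful *if every permitted history of length $t$ has at most $\varepsilon t$ restricted steps;*
- tracks *$\mathcal S$ if there are PPLTL formulas $(\psi_z)_{z\in Z}$ such that, for every permitted $w$, we have $w\models\psi_z$ iff $z_0\cdot w=z$.*

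A refining mask inherits the shield's safety guarantee in full. The parameter $\varepsilon\in(0,1]$ concerns only permissiveness.

**Observation 1** *If $\varepsilon<1/T$, an $\varepsilon$-faithful mask agrees with the shield during the first $T$ steps.*

Indeed, every shorter permitted history extends to one of length $T$, which has no restricted step.

### 3.1 A Self-Synchronising Automaton

We construct an automaton $\mathcal C$ that follows the shield and occasionally spells out its own state through the agent's actions. The aim is that two runs of $\mathcal C$ cannot keep reading the same word unless they merge. Two runs may have choices at different times, so each also keeps a list of *rivals*, and excludes a rival whenever it can.

Set
$$g=\lceil3/\varepsilon\rceil,\quad R_0=(4n+1)(g+1),\quad R=gR_0,\quad B=Rn+4,\quad K=RB.$$
Give each pair $(r,y)\in\{0,\dots,R-1\}\times Z$ its own number $e\in\{1,\dots,Rn\}$, and let
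$$\mathrm{code}(r,y)=11\,0^{e}\,1\,0^{B-3-e}.$$
In a concatenation of codewords, $11$ occurs only at the start of a codeword. For every $A\subseteq Act$ with $|A|\ge2$, fix distinct elements $A[0],A[1]\in A$.

A state of $\mathcal C$ is a tuple $(z,j,y,H)$. Here $z$ is the shield state, $j\in\{0,\dots,K-1\}$ is a clock, $y\in Z$ is a saved state, and $H\subseteq Z\times\{0,\dots,2K\}$ is the set of rivals.

If $z$ is forced, $\mathcal C$ permits $\lambda(z)$. Otherwise the step is a *choice step*. Writing $j=rB+b$ with $0\le b<B$, the automaton then does the following.

1. If $b=0$, it sets $y:=z$. If $j=0$, it sets $H:=Z\times\{0\}$. In all cases, it resets the second component of every rival to $0$.
2. If some rival $(x,0)$ satisfies $\lambda(z)\not\subseteq\lambda(x)$, it picks such a rival and an action in $\lambda(z)\setminus\lambda(x)$ by a fixed rule, and permits only that action. We call this step a *challenge*.
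3. If there is no challenge and $r$ is *active*, meaning that $r<R_0$ or $g$ divides $r$, it permits only $\lambda(z)[\beta]$, where $\beta$ is bit $b$ of $\mathrm{code}(r,y)$. If there is no challenge and $r$ is not active, it permits $\lambda(z)$.
4. It increments $j$ modulo $K$.

At every step, on reading a permitted letter $c$, the automaton replaces $z$ by $z\cdot c$. A rival $(x,i)$ becomes $(x\cdot c,i)$ if $x$ is forced, and $(x\cdot c,i+1)$ otherwise. It is dropped if $x\cdot c$ is undefined or its second component exceeds $2K$.

A *frame* consists of $B$ consecutive choice steps, starting with $b=0$. A *phase* is the time interval from a choice step with $j=0$ up to, but excluding, the next such step.

To complete $\mathcal C$, we send letters that are not permitted to a sink whose output is $Act$. We also add a warm-up of $K$ steps, during which $\mathcal C$ just follows the shield and permits $\lambda(z)$. It then enters $(z,0,z,\emptyset)$.

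**Lemma 1** *Consider two runs of $\mathcal C$ on the same infinite word, from arbitrary states outside the warm-up, that never enter the sink. If one of them has infinitely many choice steps, they are eventually in the same state.*

*Proof.* Write $z^1,z^2$ for the current shield states of the runs. We establish three claims, each of which also holds with the runs exchanged.

*(a) A phase has at most $n$ challenges.* Within a phase, the number of distinct first components in $H$ starts at $n$, never increases, and falls at each challenge.

*(b) In an interval where run 1 has no choice step, run 2 has fewer than $2K$.* Otherwise the interval contains all $K$ choice steps of a phase of run 2. At the first of them, run 2 acquires the rival $(z^1,0)$. This rival follows run 1 and keeps second component $0$ throughout the interval. As $|\lambda(z^1)|=1$, all $K$ steps are challenges. This contradicts (a).

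*(c) Once run 1 has begun a phase, $\lambda(z^1)\subseteq\lambda(z^2)$ at each of its choice steps that is not a challenge.* At the start of each phase, run 1 acquires a rival that follows run 2. By (b), this rival's second component grows by at most $1+(2K-1)$ between successive resets. It is therefore never dropped, and the claim follows from rule 2.

By (b), both runs have infinitely many choice steps. Take a phase $J$ of run 1 that starts after both runs have begun a phase. By (a) and (c), every phase of run 2 inside $J$ contains at least $K-n>K/2$ of the $K$ choice steps of run 1 in $J$. Hence $J$ contains at most one phase of run 2 and meets at most three. So at most $4n$ steps of $J$ are challenges for either run.

Divide the first $R_0$ frames of $J$ into $4n+1$ groups of $g+1$ consecutive frames. One group spans a time interval in which neither run makes a challenge. By (c), the runs have the same $(g+1)B$ choice steps in this interval, and $\lambda(z^1)=\lambda(z^2)$ at each of them.

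These steps contain $g$ consecutive complete frames of run 2. Since $g$ divides $R$, one of these frames is active. At its $B$ steps both runs encode bits, using the same action sets, so they encode the same bits. The bits begin with $11$. The steps therefore also form a frame of run 1, with the same codeword.

It follows that the runs agree on $z$ and $j$ at the first step of this frame. From then on they agree on $(z,j,y)$, whose updates do not depend on $H$. At the start of the next phase, both overwrite $H$ with the same set. □

**Lemma 2** *If $\mathcal S$ has no forced counter, then $\mathcal C$ has no counter.*

*Proof.* Suppose that $s\cdot w^p=s$ in $\mathcal C$, with $w$ nonempty. We show that $s\cdot w=s$. This is clear for the sink, and warm-up states lie on no cycle. So let $s=(z,j,y,H)$.

If the cycle contains a choice step, apply Lemma 1 to the runs from $s$ and $s\cdot w$ on $www\cdots$. For large $i$ we obtain $s=s\cdot w^{ip}=s\cdot w^{ip+1}=s\cdot w$.

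Otherwise $j$ and $y$ stay constant, and $z\cdot w=z$ by hypothesis. Reading $w$ replaces $H$ by its image under a partial map $f$ on $Z\times\{0,\dots,2K\}$. Second components never decrease under $f$. Along a cycle of $f$ they are thus constant, so the rival visits only forced states. By hypothesis, this cycle is a fixed point. Hence $f^i=f^{i+1}$ for large $i$, and $H=f^{ip}(H)=f^{ip+1}(H)=f(H)$. □

### 3.2 The Characterisation

**Theorem 1** *For every shield $\mathcal S$, the following are equivalent.*

1. *$\mathcal S$ has no forced counter.*
2. *For every $\varepsilon\in(0,1]$, there is an $\varepsilon$-faithful mask over $Act\cup L$ that tracks $\mathcal S$.*

*The masks can be constructed effectively.*

*Proof.* Assume (1). Both the permitted set and the shield state are functions of the state of $\mathcal C$. By Lemma 2 and (F1), they define a refining mask that tracks $\mathcal S$.

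A phase has at most $2R_0$ active frames, and so at most $2R_0B+n\le3K/g\le\varepsilon K$ restricted steps. A history of length $t\le K$ has no restricted step. A history of length $t>K$ meets at most $\lceil(t-K)/K\rceil\le t/K$ phases. The mask is therefore $\varepsilon$-faithful.

Conversely, assume (2), and let $z\cdot w^p=z\ne z\cdot w$ be a forced counter. Choose $u$ with $z_0\cdot u=z$, and take $\varepsilon<1/(|u|+1)$. The mask permits $u$ by Observation 1. It then permits every $uw^i$, as it must allow the only action of a forced state. So $\psi_z$ is true on $uw^{ip}$ and false on $uw^{ip+1}$ for all $i$, contradicting (F2). □

Both qualifications in the theorem are needed for safety, even without tracking. By (F2), the first shield of Example 1 has no refining mask at all. The second has $\varepsilon$-faithful masks for every $\varepsilon>0$. It has none for $\varepsilon=0$, since such a mask would have to allow *wait* indefinitely and still know the parity.

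## 4 Masks of Polynomial Size

We now assume a choice gap of at most $d\le n$, and construct a mask that reads only a short suffix of the history. The construction has two ingredients: a way to eliminate wrong guesses about the state, and a way to agree on when to do so.

### 4.1 Contests and Marks

A *token* has a name and sits on a shield state. It follows the history through the shield, and is eliminated if its transition is undefined.

A *contest* among a set of tokens lasts $d$ steps. Initially all tokens are *waiting*. At each step, every waiting token is assigned an action permitted at its state. The tokens assigned $a$ form the *class* of $a$. We require the assignment to be *balanced*: no token could move to another class, possibly empty, that is smaller than its own by at least two. We compute it by making such moves in a fixed order. Each move decreases the sum of the squared class sizes, so this takes polynomial time.

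When the agent takes action $a$, all waiting tokens outside the class of $a$ are eliminated. Tokens in that class which were at a choice state stop waiting. After $d$ steps, no survivor is waiting.

**Lemma 3** *If $h\ge1$ tokens enter a contest and $h'$ survive, then $h'-1\le\frac23(h-1)$.*

*Proof.* Consider a step at which $s\ge1$ tokens stop waiting and $e$ waiting tokens are eliminated. One of the $s$ tokens had an alternative action, whose class has at most $e$ members. By balance, the surviving class has at most $e+1$ members.

If $e\ge1$, this gives $s\le2e$. If $e=0$, there was exactly one waiting token and now there is none, which can happen only once. Summing over the steps gives $h'\le2(h-h')+1$, as required. □

Suppose that a token sits on the true shield state. To *back* it in a contest is to permit only its assigned action while it waits, and everything the shield permits afterwards. This ensures its survival and costs one restricted step.

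For timing, we use the following result of Cole and Vishkin (1986). Suppose that adjacent nodes of a directed path carry distinct labels from a set of size $U$. Then a maximal independent set can be selected by a rule that looks $O(\log^*U)$ nodes away and takes time polynomial in $\log U$. Here $\log^*$ is the iterated logarithm.

**Lemma 4** *Let $N$ be a power of two and $U\ge2$. There is a rule that decides whether to mark position $t$ of a sequence from its last $\rho=O(N\log^*U)$ labels, with the following property. On any bi-infinite sequence over $U$ labels in which labels at distance at most $N$ differ, the marks cut the sequence into intervals with lengths in $[N,2N)$. The rule takes time polynomial in $N$ and $\log U$.*

*Proof.* Start with all positions marked, so that the gaps lie in $[1,2)$. Suppose that the gaps lie in $[G,2G)$, where $G<N$ is a power of two. Consecutive marks have distinct labels. Keep a maximal independent set of the path that they form. The remaining marks are two or three hops apart, so their gaps lie in $[2G,6G)$. In each gap of length at least $4G$, add a mark at distance $2G$ from its left end. All gaps now lie in $[2G,4G)$.

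This stage looks $O(G\log^*U)$ positions away. Summing over $G=1,2,\dots,N/2$ gives a total radius of $O(N\log^*U)$. Shift the marks to the right by this radius, so that the rule uses only past labels. □

### 4.2 The Protocol

We first describe a protocol that has access to the whole history. We then show that a short suffix determines its output.

Let $N$ be the least power of two with $N\ge\max(4d,3/\varepsilon)$. Let $M$ be the least odd positive integer with $(2/3)^M(n-1)<1$. Write $a_t$ for the action at step $t$.

**Rounds.** Label each step $t\ge4N$ with the word $a_{t-4N}\cdots a_{t-1}$. Apply the rule of Lemma 4, with $U=|Act|^{4N}$, at all steps $t\ge4N+\rho$. A *round* starts at a marked step if none of the preceding $N-1$ steps is marked. Rounds are numbered from $0$. The first $2d$ steps of a round form two *slots* of $d$ steps each.

**Identifications.** The *identification of round $s$* places one token on each shield state at the start of round $s$, and names it after that state. The surviving tokens hold a contest in the first slot of each of the rounds $s,\dots,s+M-1$. By Lemma 3, at most one remains. We call it the *champion of $s$*, and it continues to follow the history.

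**Duels.** Let $i\ge2M$ and $0\le\alpha<M$. The *delegate* $\alpha$ of round $i$ is a copy, named $\alpha$, of the champion of $i-\alpha-M$, if that champion exists and is still alive. For $\alpha\ne0$, delegates $\alpha$ and $M-\alpha$ hold a contest in the second slot of round $i$, with missing delegates left out. By Lemma 3, at most one survives this *duel*. The champions themselves are unaffected.

All identifications and duels are computations on the history. The protocol interferes with only some of them, as follows.

- **First slot of round $i$.** Let $s=i-(i\bmod M)$. In the identification of round $s$, back the token that was placed on the true state. This token becomes the champion of $s$.
- **Second slot of round $i$.** If $i\ge2M$ and $i\bmod M\ne0$, back delegate $i\bmod M$ in its duel. By the previous rule, this delegate sits on the true state.
- **Outside the slots.** If the shield is in a choice state and the last $3N$ actions have a period $p\le N$, forbid $a_{t-p}$. We call this the *guard*.

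In all other respects, the protocol permits what the shield permits. The guard forbids at most one action, since two periods $p,p'\le N$ give $a_{t-p}=a_{t-p-p'}=a_{t-p'}$. The protocol therefore never blocks.

**Lemma 5** *On every infinite history permitted by the protocol, the first round starts before step $6N+\rho$, and consecutive rounds start between $N$ and $2N-1$ steps apart. At most $\varepsilon t$ of the first $t$ steps are restricted.*

*Proof.* By definition, rounds start at least $N\ge4d$ steps apart. Thus any $N$ consecutive steps contain $d$ consecutive steps outside the slots. At one of these, the shield is in a choice state.

Suppose that $4N$ consecutive actions had a period $p\le N$. At some step among the last $N$, the guard would have forbidden continuing this period, a contradiction. Hence labels at distance at most $N$ differ. Since $U>N$, the label sequence extends to the left with the same property. Lemma 4 shows that every mark starts a round, and gives the stated bounds.

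Next, suppose that the guard applies at step $t$ with period $p$, and at a step $t'\in(t,t+N]$ with period $p'$. The $3N$ steps before $t'$ include $t-2N,\dots,t$. Therefore
$$a_t=a_{t-p'}=a_{t-p'-p}=a_{t-p},$$
although the guard forbade this action. So applications of the guard are more than $N$ steps apart.

Each round has at most two restricted steps in its slots, and neither rounds nor the guard occur before step $3N$. The first $t$ steps thus include at most $3t/N\le\varepsilon t$ restricted ones. □

**Lemma 6** *Let $k=6NM+6N+\rho$. On permitted histories, the shield state and the protocol's output can be computed in polynomial time from the last $k$ letters, or from the whole history if it is shorter.*

*Proof.* If the history is shorter than $k$, simulate the protocol from the start. Otherwise, let $i$ be the latest round to have started. By Lemma 5, $i\ge3M$, and the last $k$ letters suffice to locate the starts of rounds $i-3M,\dots,i$.

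The definitions of identifications and duels use only differences between round numbers. We can therefore replay all duels of rounds $i-M,\dots,i-1$, together with the identifications that supply their delegates, without knowing $i$.

Call $\alpha\in\{0,\dots,M-1\}$ *confirmed* if, for each $j\in\{1,\dots,M\}$ with $j\not\equiv\alpha\pmod M$, delegate $(\alpha-j)\bmod M$ of round $i-j$ exists and survives its duel. The value $\alpha=i\bmod M$ is confirmed, because the protocol backed all these delegates.

Let $\beta\ne\alpha$. As $M$ is odd, some $j\in\{1,\dots,M\}$ satisfies
$$(\alpha-j)+(\beta-j)\equiv0\pmod M.$$
The two residues are distinct and sum to zero, so both are nonzero. They were paired in a duel of round $i-j$, which the first survived. Hence $\beta$ is not confirmed.

We have thus recovered $\alpha=i\bmod M$. The champion of $i-\alpha-M$ gives the true shield state at every step since that round. In particular, it gives the current state and identifies the token being backed in the current identification. Together with the current delegates and the last $3N$ actions, this determines the output. □

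**Theorem 2** *Let $\mathcal S$ have $n\ge2$ states and choice gap at most $d\le n$. For every $\varepsilon\in(0,1]$, there is an $\varepsilon$-faithful mask over $Act\cup L$ that tracks $\mathcal S$, uses no temporal operator other than $\ominus$, and has look-back*
$$O\Big(\big(d+1/\varepsilon\big)\big(\log n+\log^*(|Act|/\varepsilon)\big)\Big).$$
*Its size, and the time needed to construct it, are polynomial in $n$, $|\Sigma|$ and $1/\varepsilon$.*

*Proof.* Extend the algorithm of Lemma 6 to output $Act$ whenever its decoding fails. Convert it into a Boolean circuit of polynomial size. The inputs are the formulas $\ominus^i q$, for $i<k$ and $q\in Act\cup L$. These also reveal whether the history is shorter than $k$, since the initial position carries no action.

Reading gates as subformulas gives the formulas $\varphi_a$ and $\psi_z$. By induction on length, the mask permits exactly the histories that the protocol permits. It is $\varepsilon$-faithful by Lemma 5. The bound on $k$ follows from $N=O(d+1/\varepsilon)$, $M=O(\log n)$ and $\log^*U=O(\log n+\log^*(|Act|/\varepsilon))$. □

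The assumption on the choice gap cannot simply be dropped. If a shield must remember one observed bit through an arbitrarily long forced wait, no mask with finite look-back refines it.

### 4.3 A Matching Lower Bound

**Theorem 3** *For all $b,d\ge1$, there is a shield with four actions, two observations, at most $(d+3)2^b$ states and choice gap at most $d$, such that every refining mask needs look-back at least $db$. For $d=1$, every $\varepsilon$-faithful mask needs look-back at least $b/\varepsilon$.*

*Proof.* Let $Act=\{0,1,2,3\}$ and $L=\{0,1\}$. The shield has three stages.

- *Loading.* It permits $\{0,1\}$ and stores the first $b$ observations as a word $x$.
- *Holding.* It keeps $x$ and a clock modulo $d$, initially $0$. It permits $\{0,1\}$ when the clock is $0$, and $\{0\}$ otherwise. Observation $0$ advances the clock. Observation $1$ starts the last stage.
- *Replaying.* It permits $\{2,3\}$ if the stored word starts with $1$, and $\{0,1\}$ otherwise. Each step deletes the first stored bit, if there is one.

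The stages use at most $2^b$, $d2^b$ and $2^{b+1}$ states respectively.

Take a refining mask with look-back $k$. Two permitted histories that hold different words cannot share their last $k$ letters. If they did, they would have the same permitted continuations. Replaying would then reach a step at which the shield permits disjoint sets.

For each $x$, choose a permitted history that loads $x$ and then observes $0$ for $dk$ steps. Its last $k$ letters are determined by $\lfloor k/d\rfloor$ binary choices. Hence $2^{\lfloor k/d\rfloor}\ge2^b$, and $k\ge db$.

Now let $d=1$ and let the mask be $\varepsilon$-faithful. Consider the permitted histories that load $x$ and then observe only $0$, for at least $k$ steps. Let $C_x\subseteq\{0,1\}^k$ collect their last $k$ actions. The sets $C_x$ are pairwise disjoint.

Fix a permitted history that loads $x$. Its permitted continuations with $jk$ observations $0$ form a binary tree. Every branch splits at least $jk-\varepsilon(b+jk)$ times, so the tree has at least $2^{jk-\varepsilon(b+jk)}$ leaves. Each leaf is a concatenation of $j$ words from $C_x$. Thus
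$$|C_x|^j\ge2^{(1-\varepsilon)jk-\varepsilon b}.$$
Letting $j\to\infty$ gives $|C_x|\ge2^{(1-\varepsilon)k}$. Disjointness now yields $2^b\,2^{(1-\varepsilon)k}\le2^k$, that is, $k\ge b/\varepsilon$. □

Consider shields with at most $n$ states and choice gap at most $d\le\sqrt n$. This class includes those with choice gap $1$, so both lower bounds apply with $b=\Omega(\log n)$. The worst-case look-back is therefore
$$\Theta\big((d+1/\varepsilon)\log n\big)$$
whenever $\log^*(|Act|/\varepsilon)=O(\log n)$.

## 5 Comparison with the Original Translation

We first recover Theorem 2 of Varricchione et al. In their setting, the abstraction state is visible, so we include it in the observation. After a nonempty word that avoids the sink, the abstraction state and current observation are determined by the last letter. Any counter of the shield would thus give a counter of the safety automaton, which is counter-free in their setting. The shield has no counter at all, and our Theorem 1 applies. In this special case (F1) already allows $\varepsilon=0$, which is essentially their argument.

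Next we turn to learning. Fix an environment satisfying the assumptions of their Theorem 1, with discount factor $\gamma$ and rewards in an interval of length $\Delta$. That theorem says that an optimal policy conforming to a mask can be found among the Markovian policies of a product MDP. The states of this MDP pair an environment state with the truth values of the mask's subformulas. Let $V(m)$ and $V(\mathcal S)$ be the optimal values under a mask $m$ and under the shield.

**Corollary 1** *If $m$ is $\varepsilon$-faithful and $T<1/\varepsilon$ is a positive integer, then*
$$V(\mathcal S)-\frac{\gamma^T\Delta}{1-\gamma}\le V(m)\le V(\mathcal S).$$
*For the mask of Theorem 2, with look-back $k$, the product MDP has at most $(|\Sigma|+1)^k$ reachable states per environment state. For fixed $\Sigma$, $d$ and $\varepsilon$, this is polynomial in $n$.*

*Proof.* Every policy conforming to $m$ conforms to $\mathcal S$. Conversely, by Observation 1, a policy conforming to $\mathcal S$ can be followed for $T$ steps and then continued within $m$. This changes its value by at most $\gamma^T\Delta/(1-\gamma)$. Finally, the last $k$ letters, padded if necessary, determine all subformulas of the mask in Theorem 2. □

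If the designer may attach to each action a bit that the environment ignores, the problem becomes much easier. The classical encoding of automaton runs by one monadic predicate (Thomas 1982) then gives exact simulation, with one extra fluent in place of one per abstraction state.

**Proposition 1** *With such a bit, every shield has a mask of polynomial size and look-back $O(\log n)$ that permits exactly the same underlying actions.*

*Proof.* Let $b=\lceil\log_2n\rceil$ and divide time into blocks of length $2b+3$. In each block, require the extra bits to spell $110\,x_10\cdots x_b0$, where $x$ encodes the shield state at the start of the block. The pattern $11$ locates the blocks, and any $4b+6$ consecutive letters contain a complete one. Replaying from that block gives the current state and the next required bit. Convert this computation to formulas as in Theorem 2. □

Theorems 1 and 2 show that no such channel is needed: the freedom that the shield already leaves to the agent is enough.

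## 6 Related Work

The closest work is that of Varricchione et al. (2024), discussed in Section 5. Their translation rests on the passage from counter-free automata to past formulas. Standard constructions use cascade decompositions, which can be exponentially large (Maler and Pnueli 1990). Borelli et al. (2026) study a more succinct form of decomposition and its translation to past formulas. Starting from specifications, De Giacomo et al. (2020) give a triply exponential translation into PPLTL, and Artale et al. (2026) give singly exponential ones for LTL[X,F] and LTL[X,G]. All these translations preserve the language, so they cannot apply to shields whose behaviour requires modular counting.

Rabinovich and Thomas (2007) identify logics, including first-order logic, whose games have winning strategies definable in the same logic. Our shields need not be first-order definable, and our masks must preserve almost all of their choices.

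Using actions as memory is an established idea in reinforcement learning (Peshkin, Meuleau, and Kaelbling 1999), where dedicated memory actions are added, as in Proposition 1. Recovering information from a sliding window of a constrained sequence is central to symbolic dynamics and coding (Adler, Coppersmith, and Hassner 1983; Marcus 1985). There the encoder chooses every symbol. Here it chooses no observations and constrains only an $\varepsilon$ fraction of the actions.

Several of our tools are borrowed. Lemma 4 is a quantitative marker lemma in the spirit of Krieger (1982). Its repeated use of the Cole–Vishkin rule follows locally consistent parsing (Mehlhorn, Sundar, and Uhrig 1997). The active frames of Section 3 follow the grid pattern used in quorum-based wake-up protocols (Tseng, Hsu, and Hsieh 2002), and the duels follow the usual round-robin tournament schedule.

## 7 Conclusions and Future Work

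We have shown that pure-past masks can replace shields without being told the abstraction state, and beyond the properties expressible in LTL. Forced counters are the only obstacle to simulating and tracking a shield at an arbitrarily small rate of extra restrictions. Shields without forced cycles admit masks of polynomial size and essentially optimal look-back.

Some quantitative questions remain open. We do not know whether the $\log^*$ term in Theorem 2 can be removed. The size bound in that theorem counts shared subformulas once, and we have not bounded the size of the formulas written as trees. We also give no polynomial bound for the general construction of Theorem 1.

## References

Adler, R. L.; Coppersmith, D.; and Hassner, M. 1983. Algorithms for Sliding Block Codes. *IEEE Transactions on Information Theory*, 29(1).

Alshiekh, M.; Bloem, R.; Ehlers, R.; Könighofer, B.; Niekum, S.; and Topcu, U. 2018. Safe Reinforcement Learning via Shielding. In *AAAI 2018*.

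Artale, A.; Geatti, L.; Gigante, N.; Mansutti, A.; Mazzullo, A.; and Montanari, A. 2026. An Optimal Pastification Algorithm for LTL[X,F] and LTL[X,G]. *Artificial Intelligence*.

Borelli, R.; Bresolin, D.; Geatti, L.; Montanari, A.; and Zavatteri, M. 2026. The Σ-Chain Product: A Succinct Model of Automata (De)Composition. arXiv:2607.16884.

Cole, R.; and Vishkin, U. 1986. Deterministic Coin Tossing with Applications to Optimal Parallel List Ranking. *Information and Control*, 70(1).

De Giacomo, G.; Di Stasio, A.; Fuggitti, F.; and Rubin, S. 2020. Pure-Past Linear Temporal and Dynamic Logic on Finite Traces. In *IJCAI 2020*.

Krieger, W. 1982. On the Subsystems of Topological Markov Chains. *Ergodic Theory and Dynamical Systems*, 2(2).

Maler, O.; and Pnueli, A. 1990. Tight Bounds on the Complexity of Cascaded Decomposition of Automata. In *FOCS 1990*.

Marcus, B. 1985. Sofic Systems and Encoding Data. *IEEE Transactions on Information Theory*, 31(3).

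McNaughton, R.; and Papert, S. 1971. *Counter-Free Automata*. MIT Press.

Mehlhorn, K.; Sundar, R.; and Uhrig, C. 1997. Maintaining Dynamic Sequences under Equality Tests in Polylogarithmic Time. *Algorithmica*, 17(2).

Peshkin, L.; Meuleau, N.; and Kaelbling, L. P. 1999. Learning Policies with External Memory. In *ICML 1999*.

Rabinovich, A.; and Thomas, W. 2007. Logical Refinements of Church's Problem. In *CSL 2007*.

Thomas, W. 1982. Classifying Regular Events in Symbolic Logic. *Journal of Computer and System Sciences*, 25(3).

Tseng, Y.-C.; Hsu, C.-S.; and Hsieh, T.-Y. 2002. Power-Saving Protocols for IEEE 802.11-Based Multi-Hop Ad Hoc Networks. In *INFOCOM 2002*.

Varricchione, G.; Alechina, N.; Dastani, M.; De Giacomo, G.; Logan, B.; and Perelli, G. 2024. Pure-Past Action Masking. In *AAAI 2024*.

Zuck, L. 1986. *Past Temporal Logic*. Ph.D. thesis, Weizmann Institute of Science.
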